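# Towards the Limits of Risk-Utility Optimization: A Trichotomy for Rational Objectives in Data Generalization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalizing a record lowers its disclosure risk, but it also lowers its utility. Fouad, Elbassioni and Bertino showed that minimizing risk under a utility threshold is NP-hard. They also used supermodularity to maximize one combination of risk and utility in polynomial time. We ask how far that positive result extends.

We consider every fixed rational function of the three quantities in their model: support, sensitivity and utility. We assume that these quantities are positive and that the partial derivatives have the natural strict signs. One $2\times2$ curvature matrix then gives a trichotomy. (1) If the matrix is entrywise non-negative everywhere, the problem is solvable in polynomial time. (2) If it is copositive everywhere but has a negative entry somewhere, the problem is polynomial for unary input, and NP-hard when weights and record multiplicities are binary. (3) Otherwise the problem is NP-hard even for unary input. In cases (2) and (3) we also prove, unconditionally, that an algorithm which only queries the supports of the record's generalizations needs exponentially many queries.

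When such an objective depends on risk and utility alone, case (2) does not occur. Unless P=NP, it is then tractable only if each of its optima already maximizes the simplest objective of Fouad et al., $\lambda'/\text{risk}+\text{utility}$, for some $\lambda'>0$.

## 1. INTRODUCTION

A publisher who releases a record can protect its owner by replacing attribute values with more general ones. The released record then matches more entries of an attacker's database and reveals less sensitive information, but it is also less useful. To choose among exponentially many generalizations, the publisher needs an objective that reflects its preferences and can be optimized efficiently.

In the model of [5, 6], the risk $r$ of a generalization is its sensitivity divided by the number of records that it matches. Fouad, Elbassioni and Bertino [5] proved that minimizing $r$ subject to a lower bound on the utility $u$ is NP-hard. They then showed that

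$$\lambda/r+u^\kappa \tag{1}$$

can be maximized in polynomial time for positive integers $\kappa$ [5, Theorem 2]. The form of (1) suits their supermodularity argument. A publisher might prefer a weighted difference of utility and risk, their ratio, or another formula for risk. This raises the question of whether supermodularity marks the true boundary of efficient optimization.

**Our Contribution:** We classify the fixed rational objectives whose derivatives are positive in support and utility and negative in sensitivity, on instances where all three quantities are positive. Each such objective has a $2\times2$ curvature matrix $M$, which varies from point to point. The results are as follows.

| Curvature matrix | Unary input | Binary weights, listed database (as in [5]) | Binary weights and multiplicities |
|---|---|---|---|
| I: entrywise non-negative everywhere | polynomial | polynomial | polynomial |
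| II: copositive everywhere, negative entry somewhere | polynomial | see below | NP-hard |
| III: not copositive somewhere | NP-hard | NP-hard | NP-hard |

For the middle cell, we give a polynomial-time algorithm when $M$ is strictly copositive and the three quantities lie in a fixed compact range. An NP-hard example shows that strictness cannot be dropped. We do not classify the rest of that cell.

The main lower bound is Theorem 2. One negative entry of $M$, however small and at whatever point, makes the problem NP-hard with binary multiplicities. It also forces exponentially many support queries. In these two settings the supermodularity method is therefore best possible. For unary input, a different argument reaches a larger class, which includes objectives that are neither of type I nor quasiconvex. Our results concern the optimization model of [5], and not its differentially private mechanism.

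Section 2 sets up the model. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 draws the consequences for (1). Earlier work is discussed in Section 6, and Section 7 lists open problems.

## 2. THE DATA GENERALIZATION MODEL

### 2.1 The Informal Model

Generalization buys two kinds of protection, more support and less sensitivity, and pays for them with utility. An objective assigns each kind a *price*: the utility that the publisher would give up for one more unit of it. The curvature matrix records how the two prices change along a surface of indifference. In type I, more protection of either kind never lowers either price. In type II, one kind may lower the price of the other, but the price of a fixed mixture never falls as more of that mixture is bought. In type III, some mixture has diminishing returns.

### 2.2 The Formal Model

A record $\mathbf a$ has $k$ attributes. Its generalizations form a chain product $\mathbf a^+=\prod_i\{0,\dots,h_i\}$, with least element $\mathbf a$ and greatest element $\bot$. We write $|\mathbf x|=\sum_i x_i$. The side database $\Theta$ is a multiset of records that contains $\mathbf a$, and $\rho(\mathbf x,\Theta)$ consists of the records that $\mathbf x$ generalizes. The *support*, *sensitivity* and *utility* of $\mathbf x$ are

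$$s(\mathbf x)=\lambda|\rho(\mathbf x,\Theta)|,\qquad \Phi(\mathbf x)=\sum_i w_i(x_i),\qquad u(\mathbf x)=\sum_i d_i(x_i).$$

The rational scale $\lambda>0$ and the non-negative, non-increasing rational weights $w_i,d_i$ are part of the input. We assume $\Phi(\bot),u(\bot)>0$. The risk is $r=\Phi/|\rho|$, so $s/\Phi=\lambda/r$.

The *profile* of $\mathbf x$ is $P(\mathbf x)=(s(\mathbf x),\Phi(\mathbf x),u(\mathbf x))$. An instance is *$K$-bounded* if all its profiles lie in $[1/K,K]^3$.

**DEFINITION 1.** *An aggregator is a quotient $F(s,\Phi,u)$ of polynomials with rational coefficients such that, throughout $(0,\infty)^3$, the denominator is non-zero and $F_s>0$, $F_\Phi<0$, $F_u>0$. The problem* MAX($F$) *asks for an $\mathbf x\in\mathbf a^+$ that maximizes $f(\mathbf x)=F(P(\mathbf x))$.*

The aggregator is fixed, and constants may depend on it. Objective (1) is $F=s/\Phi+u^\kappa$. The input can be presented in four ways.

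- *Unary:* $\Theta$ is listed record by record. All numbers share one denominator, and this denominator and all numerators are written in unary.
- *Standard:* $\Theta$ is listed record by record, and numbers are binary. This is the encoding of [5].
- *Compressed:* numbers are binary, and each distinct record carries a binary multiplicity.
- *Oracle:* numbers, including $|\Theta|$, are binary. The database is accessible only through *support queries*, which return $|\rho(\mathbf x,\Theta)|$ for a chosen $\mathbf x\in\mathbf a^+$.

### 2.3 The Curvature Matrix

Let $\mathbf y=(s,-\Phi)$. Both coordinates are non-decreasing under generalization. For a real $\alpha$, let $U_\alpha$ be the set of $\mathbf y\in(0,\infty)\times(-\infty,0)$ for which $F(s,\Phi,u)=\alpha$ has a solution $u>0$. The solution is unique, and we call it $-\varphi_\alpha(\mathbf y)$. By the implicit function theorem, $U_\alpha$ is open and $\varphi_\alpha$ is smooth. Whenever $\mathbf y(\mathbf x)\in U_\alpha$,

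$$H_\alpha(\mathbf x):=u(\mathbf x)+\varphi_\alpha(\mathbf y(\mathbf x))\quad\text{has the same sign as}\quad f(\mathbf x)-\alpha. \tag{2}$$

At a point $p=(s,\Phi,u)$ with $\alpha=F(p)$, the *price vector* is $\mathbf g(p)=\nabla\varphi_\alpha(\mathbf y)$ and the *curvature matrix* is $M(p)=\nabla^2\varphi_\alpha(\mathbf y)$. Implicit differentiation gives

$$\mathbf g=\Big(\frac{F_s}{F_u},\,-\frac{F_\Phi}{F_u}\Big),\qquad M_{jl}=\frac{\mathbf t_j^\top(\nabla^2F)\,\mathbf t_l}{F_u},$$

where $\mathbf t_1=(1,0,-g_1)$ and $\mathbf t_2=(0,-1,-g_2)$. Thus $\mathbf g$ is positive, and both $\mathbf g$ and $M$ are rational functions of $p$.

A symmetric matrix $M$ is *copositive* if $\mathbf v^\top M\mathbf v\ge0$ for all $\mathbf v\ge0$. It is *strictly copositive* if equality holds only for $\mathbf v=0$.

**DEFINITION 2.** *An aggregator has type I if $M(p)$ is entrywise non-negative for all $p$. It has type II if $M(p)$ is copositive for all $p$ and has a negative entry for some $p$. Otherwise it has type III.*

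**EXAMPLE 1.** For $F=u+s/\Phi+s^2+27s+27/(1+s+\Phi)$,

$$M=\begin{pmatrix}2&\Phi^{-2}\\ \Phi^{-2}&2s\Phi^{-3}\end{pmatrix}+\frac{54}{(1+s+\Phi)^3}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

This matrix is strictly copositive, and $M_{12}=-1$ at $s=\Phi=1$. So $F$ has type II. The determinant is negative when $s=\Phi$ is small, so $F$ is not quasiconvex.

## 3. HARDNESS OF SOLVING THE AGGREGATE MODEL

### 3.1 Preliminaries

As in [5, Theorem 1], all our hard instances use the hierarchies $\{\bot,a_i,b_i\}$, in which a value is either kept or suppressed. Thus $\mathbf a^+=\{0,1\}^k$, where $x_i=1$ means suppression. For $S\subseteq[k]$, the *$S$-record* differs from $\mathbf a$ exactly on $S$. It contributes $\prod_{i\in S}x_i$ to $|\rho(\mathbf x,\Theta)|$.

Hence every multilinear polynomial with non-negative integer coefficients and a positive constant term is the count function of a database. Likewise, every non-increasing rational affine function that is positive at $\bot$ is a legal utility or sensitivity.

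Fix a rational point $p=(s_0,\phi_0,u_0)$, and put $\alpha=F(p)$ and $\mathbf g=\mathbf g(p)$. Choose a positive integer $\mu$ such that $A=\mu M(p)/2$ is an integer matrix. Call a function $Q$ on $\{0,1\}^k$ *admissible* if it is given as

$$Q(\mathbf x)=V(\mathbf x)^\top A\,V(\mathbf x)+C(\mathbf x)+L(\mathbf x),\qquad V(\mathbf x)=\sum_i x_i\mathbf v_i. \tag{3}$$

Here the $\mathbf v_i\in\mathbb Z_{\ge0}^2$ are non-zero, $C$ is multilinear with non-negative integer coefficients, and $L$ is affine with integer coefficients. Let $B$ be any integer that is at least the sum of the absolute values of all these entries and coefficients. Note that $B\ge k$.

**LEMMA 1.** *Every admissible $Q$ yields an instance of* MAX($F$) *with the following properties.*

*(i) Whenever $Q(\mathbf x)\ne0$, the difference $f(\mathbf x)-\alpha$ has the sign of $Q(\mathbf x)$ and absolute value $\Omega(B^{-6})$.*

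*(ii) The instance is $K$-bounded for a constant $K$. It has $O(B^6)$ records, and its numbers have a common denominator $O(B^6)$.*

*(iii) Its compressed encoding is computable in polynomial time from $B$ and the coefficients in (3).*

PROOF. Let $\tau=1/(N_0B^3)$ for a large integer constant $N_0$, and set

$$s=s_0+\tau V_1+\frac{\tau^2}{\mu g_1}C,\qquad \Phi=\phi_0-\tau V_2,\qquad u=u_0-\tau\,\mathbf g\cdot V+\frac{\tau^2}{\mu}L. \tag{4}$$

Fix a positive integer $q$ such that $qs_0$ and $q/(\mu g_1)$ are integers, and let $\lambda=\tau^2/q$. Then $s/\lambda$ is the count function of a database. The function $\Phi$ is non-increasing. So is $u$, because each of its linear coefficients is at most $-\tau\min(g_1,g_2)+\tau^2B<0$. All profiles lie within $O(\tau B)$ of $p$. So the instance is legal, and (ii) and (iii) hold.

Now expand $\varphi_\alpha$ around $(s_0,-\phi_0)$, where its value is $-u_0$. The displacement is $\tau V+(\tau^2C/(\mu g_1),0)$, which gives

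$$\varphi_\alpha(\mathbf y(\mathbf x))=-u_0+\tau\,\mathbf g\cdot V+\frac{\tau^2}{\mu}C+\frac{\tau^2}{\mu}V^\top AV+O(\tau^3B^3).$$

Adding $u$ yields $H_\alpha=(\tau^2/\mu)\big(Q+O(\tau B^3)\big)$. For large $N_0$, the error inside the parentheses is at most $1/2$ in absolute value. Since $Q$ is integer-valued and $F_u$ is bounded away from zero near $p$, claim (i) follows from (2) and the mean value theorem. □

The conditions "$M(p)$ is not copositive" and "$M(p)$ has a negative entry" are open. We may therefore take $p$ rational in what follows.

### 3.2 Objectives That Are Not Copositive

**THEOREM 1.** *If $F$ has type III, then* MAX($F$) *is NP-hard for unary input. For some constant $K$, it is NP-hard even to approximate on $K$-bounded instances within an additive error $k^{-O(1)}$.*

PROOF. Choose $p$ and $\mathbf v\in\mathbb Z^2_{\ge0}$ with $\beta:=-\mathbf v^\top A\mathbf v\ge1$. We reduce from CLIQUE [8]. Given a graph on $k$ vertices and $2\le t\le k$, let $e(\mathbf x)$ count the edges induced by $\mathbf x$. Put

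$$Q(\mathbf x)=2e(\mathbf x)-\beta k^2(|\mathbf x|-t)^2-t(t-1)+1.$$

This is admissible with $\mathbf v_i=k\mathbf v$ and $B=O(k^4)$. It equals $1$ at every $t$-clique and is at most $-1$ at every other $t$-set. If $|\mathbf x|\ne t$, it is at most $k(k-1)-k^2+1\le-1$. Lemma 1 completes the reduction. □

### 3.3 A Single Negative Entry

A copositive matrix gives no direct penalty on $|\mathbf x|$. Instead, we use one negative entry at many widely separated scales. Each scale forces one pair of variables to be complementary.

**LEMMA 2.** *Suppose that $A$ has a negative entry. Let $D=\max\{1,A_{11},A_{22}\}$, and let $T\ge6D+1$ be an integer. For variables $x_1,x_1',\dots,x_m,x_m'$, put $\sigma_i=x_i+x_i'-1$ and*

$$R=D\Big(\sum_{i=1}^mT^i\sigma_i\Big)^2-(D+1)\sum_{i=1}^mT^{2i}\sigma_i^2.$$

*Then $R$ is admissible, with $C$ consisting of quadratic terms. It vanishes at the $2^m$ balanced points, those at which every $\sigma_i=0$. At all other points $R\le-T^2/2$.*

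PROOF. Choose standard unit vectors $\mathbf v,\mathbf v'$, possibly equal, with $\mathbf v^\top A\mathbf v'\le-1$. Assign the vector $T^i\mathbf v$ to $x_i$ and the vector $T^i\mathbf v'$ to $x_i'$. We compare the quadratic coefficients of $R$ and $V^\top AV$ as multilinear polynomials.

- For $i\ne j$, each of $x_ix_j$, $x_ix_j'$ and $x_i'x_j'$ has coefficient $2DT^{i+j}$ in $R$, and at most that in $V^\top AV$.
- The monomial $x_ix_i'$ has coefficient $-2T^{2i}$ in $R$, and at most that in $V^\top AV$.

So $R-V^\top AV$ has the form $C+L$ required in (3).

Clearly $R=0$ at balanced points. At any other point, let $j$ be the largest index with $\sigma_j\ne0$. Then

$$\Big|\sum_iT^i\sigma_i\Big|\le T^j\frac{T}{T-1}\le T^j\Big(1+\frac1{6D}\Big).$$

Since $D(1+\frac1{6D})^2\le D+\frac12$, we obtain $R\le-T^{2j}/2\le-T^2/2$. □

**THEOREM 2.** *Suppose that $F$ has type II or III. The following hold even on $K$-bounded instances, for some constant $K$.*

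*(i)* MAX($F$) *is NP-hard for compressed input.*

*(ii) For oracle input with $k$ even, every algorithm that succeeds with probability at least $1/2$ needs at least $2^{k/2-1}-1$ support queries in the worst case. All numbers in the hard instances have $O(k^2)$ bits.*

PROOF. Choose $p$ so that $A$ has a negative entry.

(i) We reduce from unweighted MAX CUT [8]. Given a graph $([m],E)$ and a target $t\ge1$, take $T=6D+4|E|+1$ and

$$Q=R+2\sum_{\{i,j\}\in E}(x_ix_j'+x_jx_i')-2t+1. \tag{5}$$

This is admissible, with polynomially many coefficients of polynomial bit length. At a balanced point it equals $2(\mathrm{cut}(x_1,\dots,x_m)-t)+1$. At any other point it is at most $-T^2/2+4|E|-1<0$. By Lemma 1, $\max f>\alpha$ exactly when some cut has at least $t$ edges.

(ii) Let $k=2m$ and $T=6D+2^{m+1}$, and write $\mathbf x$ for the vector of all $k$ variables. For each balanced point $\mathbf z$, define

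$$C_{\mathbf z}(\mathbf x)=2\cdot2^{|\mathbf x|}+2\cdot\mathbf 1[\mathbf x=\mathbf z],\qquad Q_{\mathbf z}=R+C_{\mathbf z}-2^{m+1}-1.$$

Every multilinear coefficient of $2^{|\mathbf x|}$ equals $1$, and those of $\mathbf 1[\mathbf x=\mathbf z]$ lie in $\{-1,0,1\}$. So $Q_{\mathbf z}$ is admissible. It equals $1$ at $\mathbf z$ and $-1$ at the other balanced points. It is negative at the remaining points, because $T^2/2\ge2^{2m+1}$.

Apply Lemma 1 with the same $B=2^{O(k^2)}$ for every $\mathbf z$. The resulting instance has the unique optimum $\mathbf z$. By (4), these instances share $\lambda$, $\Phi$ and $u$. Their count functions agree with one fixed function everywhere except at $\mathbf z$, and in particular they share $|\Theta|$.

Fix the random choices of an algorithm that makes at most $n$ queries, and answer its queries from that fixed function. It can succeed on instance $\mathbf z$ only if $\mathbf z$ is one of these queries or the resulting output. For uniformly random $\mathbf z$, its success probability is therefore at most $(n+1)/2^m$. □

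## 4. POLYNOMIAL-TIME SOLVABLE OBJECTIVES

### 4.1 Preliminaries

A function $\psi$ is *supermodular* if $\psi(\mathbf x\vee\mathbf x')+\psi(\mathbf x\wedge\mathbf x')\ge\psi(\mathbf x)+\psi(\mathbf x')$ for all $\mathbf x,\mathbf x'$. Given an evaluation oracle, a rational supermodular function on $\mathbf a^+$ can be maximized in time polynomial in $k$, $|\bot|$ and the bit length of its values [10], [5, Section 2.3.3]. The functions $u$ and $\Phi$ are modular, and $s$ is non-decreasing and supermodular [5, Proposition 2].

Consequently, for every price vector $\boldsymbol\pi\ge0$, the function

$$\Lambda_{\boldsymbol\pi}(\mathbf x)=u(\mathbf x)+\boldsymbol\pi\cdot\mathbf y(\mathbf x)$$

is supermodular. Its maximizers are closed under joins, and we denote the largest by $\mathbf x_{\boldsymbol\pi}$. For rational $\boldsymbol\pi$, it is found in polynomial time by adding a sufficiently small positive multiple of $|\mathbf x|$. The next two facts are standard [7, 15].

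**PROPOSITION 1.** *(i) If $\Lambda_{\boldsymbol\pi}(\mathbf z)\ge\Lambda_{\boldsymbol\pi}(\mathbf x)$ for all $\mathbf x$ comparable to $\mathbf z$, then $\mathbf z$ maximizes $\Lambda_{\boldsymbol\pi}$.*

*(ii) If $\mathbf z$ maximizes $\Lambda_{\boldsymbol\pi'}$ and $\boldsymbol\pi\ge\boldsymbol\pi'\ge0$, then $\mathbf x_{\boldsymbol\pi}\succeq\mathbf z$.*

PROOF. For any $\mathbf x$, both $\mathbf x\vee\mathbf z$ and $\mathbf x\wedge\mathbf z$ are comparable to $\mathbf z$, so supermodularity gives (i). For (ii), take $\mathbf x=\mathbf x_{\boldsymbol\pi}$. Then

$$\Lambda_{\boldsymbol\pi}(\mathbf x\vee\mathbf z)-\Lambda_{\boldsymbol\pi}(\mathbf x)\ge\Lambda_{\boldsymbol\pi}(\mathbf z)-\Lambda_{\boldsymbol\pi}(\mathbf x\wedge\mathbf z)\ge\Lambda_{\boldsymbol\pi'}(\mathbf z)-\Lambda_{\boldsymbol\pi'}(\mathbf x\wedge\mathbf z)\ge0,$$

so $\mathbf x\vee\mathbf z=\mathbf x$. □

By monotonicity, the optimal value lies between $\alpha_0=f(\bot)$ and $\alpha_1=F(s(\bot),\Phi(\bot),u(\mathbf a))$. We check that $\varphi_\alpha$ is defined wherever we need it.

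**LEMMA 3.** *If $F$ has type I or II and $\alpha\in[\alpha_0,\alpha_1]$, then $U_\alpha$ contains the box $[\mathbf y(\mathbf a),\mathbf y(\bot)]$.*

PROOF. The intermediate value theorem gives $\mathbf y(\bot)\in U_\alpha$. Follow a segment from $\mathbf y(\bot)$ to a point of the box, and suppose that it first leaves $U_\alpha$ at $\mathbf y'$. Before that point, $\varphi_\alpha$ is negative and non-increasing along the segment. It is also convex, by copositivity, and so it stays above its initial tangent. It therefore has a finite negative limit at $\mathbf y'$. Continuity of $F$ gives $\mathbf y'\in U_\alpha$, a contradiction. □

### 4.2 The Supermodular Case

The next proof extends the binary search of [5, Theorem 2], using a standard composition argument [15].

**THEOREM 3.** *If $F$ has type I, then* MAX($F$) *is solvable in polynomial time for all four kinds of input.*

PROOF. Fix a rational $\alpha\in[\alpha_0,\alpha_1]$. We first show that $H_\alpha$ is supermodular. Given $\mathbf x,\mathbf x'$, let $\mathbf y_0=\mathbf y(\mathbf x\wedge\mathbf x')$, $\boldsymbol\delta=\mathbf y(\mathbf x)-\mathbf y_0$ and $\boldsymbol\delta'=\mathbf y(\mathbf x')-\mathbf y_0$. Then $\boldsymbol\delta,\boldsymbol\delta'\ge0$ and $\mathbf y(\mathbf x\vee\mathbf x')\ge\mathbf y_0+\boldsymbol\delta+\boldsymbol\delta'$. Since $\varphi_\alpha$ is increasing,

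$$H_\alpha(\mathbf x\vee\mathbf x')+H_\alpha(\mathbf x\wedge\mathbf x')-H_\alpha(\mathbf x)-H_\alpha(\mathbf x')\ge\int_0^1\!\!\int_0^1\boldsymbol\delta^\top\nabla^2\varphi_\alpha(\mathbf y_0+t\boldsymbol\delta+t'\boldsymbol\delta')\,\boldsymbol\delta'\,dt\,dt'\ge0.$$

The values of $H_\alpha$ may be irrational. Each is a root of a non-zero integer polynomial with bounded degree and coefficients of polynomial bit length. So each is either zero or at least $\gamma=2^{-\mathrm{poly}}$ in absolute value. Bisection on the equation $F=\alpha$ computes polynomially many of its bits in polynomial time.

Let $\tilde H$ be a deterministic rational approximation of $H_\alpha$ with error at most $\xi$, and put $\hat H(\mathbf x)=\tilde H(\mathbf x)+2\xi|\mathbf x|^2$. For incomparable $\mathbf x,\mathbf x'$,

$$|\mathbf x\vee\mathbf x'|^2+|\mathbf x\wedge\mathbf x'|^2-|\mathbf x|^2-|\mathbf x'|^2\ge2.$$

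The added term therefore absorbs the four rounding errors, and $\hat H$ is supermodular. Choose $\xi$ with $\xi(1+2|\bot|^2)<\gamma/2$. Then $H_\alpha(\mathbf x)\ge0$ exactly when $\hat H(\mathbf x)>-\gamma/2$.

By (2), maximizing $\hat H$ finds a point with $f\ge\alpha$ whenever one exists. Distinct values of $f$ differ by at least $2^{-\mathrm{poly}}$, so binary search on $\alpha$ finds an optimum. The database is used only through support queries. □

### 4.3 The Copositive Case

Copositivity keeps $\varphi_\alpha$ above its tangent plane only in directions that are non-negative or non-positive. By Proposition 1(i), these directions suffice.

Let $\mathbf x^*$ be an optimum, $\alpha=f(\mathbf x^*)$ and $\mathbf g=\mathbf g(P(\mathbf x^*))$. For any $\mathbf x$, put $\boldsymbol\delta=\boldsymbol\delta(\mathbf x)=\mathbf y(\mathbf x)-\mathbf y(\mathbf x^*)$ and

$$\mathcal E(\mathbf x)=\int_0^1(1-t)\,\boldsymbol\delta^\top\nabla^2\varphi_\alpha\big(\mathbf y(\mathbf x^*)+t\boldsymbol\delta\big)\,\boldsymbol\delta\,dt.$$

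**LEMMA 4.** *Let $F$ have type I or II. Then $\mathbf x^*$ maximizes $\Lambda_{\mathbf g}$. Moreover, for every $\boldsymbol\pi\ge\mathbf g$ we have $\mathbf x_{\boldsymbol\pi}\succeq\mathbf x^*$, $\mathcal E(\mathbf x_{\boldsymbol\pi})\ge0$ and*

$$H_\alpha(\mathbf x_{\boldsymbol\pi})\ge\mathcal E(\mathbf x_{\boldsymbol\pi})-(\boldsymbol\pi-\mathbf g)\cdot\boldsymbol\delta(\mathbf x_{\boldsymbol\pi}). \tag{6}$$

*In particular, $\mathbf x_{\mathbf g}$ is optimal.*

PROOF. Since $H_\alpha(\mathbf x^*)=0$, Taylor's formula gives

$$H_\alpha(\mathb x)=\Lambda_{\mathbf g}(\mathbf x)-\Lambda_{\mathbf g}(\mathbf x^*)+\mathcal E(\mathbf x). \tag{7}$$

The left side is at most $0$ by optimality. If $\mathbf x$ is comparable to $\mathbf x^*$, then $\boldsymbol\delta\ge0$ or $\boldsymbol\delta\le0$, so $\mathcal E(\mathbf x)\ge0$. Proposition 1 now shows that $\mathbf x^*$ maximizes $\Lambda_{\mathbf g}$ and that $\mathbf x_{\boldsymbol\pi}\succeq\mathbf x^*$. Finally, (6) follows from (7) and $\Lambda_{\boldsymbol\pi}(\mathbf x_{\boldsymbol\pi})\ge\Lambda_{\boldsymbol\pi}(\mathbf x^*)$. □

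It remains to guess the prices.

> **Algorithm 1** Best-Price($\Pi$)
>
> **Input:** an instance and a finite set $\Pi$ of price vectors
>
> **Output:** a generalization of $\mathbf a$
>
> 1. compute the set $X=\{\mathbf x_{\boldsymbol\pi}:\boldsymbol\pi\in\Pi\}$
> 2. **return** a member of $X$ that maximizes $f$

**THEOREM 4.** *Let $F$ have type I or II, and let $K\ge1$ be a constant.*

*(i)* MAX($F$) *is solvable in polynomial time for unary input.*

*(ii) For $K$-bounded input of any of the four kinds, it can be solved within additive error $\eta$ in time polynomial in the input size and $1/\eta$.*

*(iii) If $M(p)$ is strictly copositive for all $p$, it is solvable exactly in polynomial time for $K$-bounded standard input.*

PROOF. (i) Unary input allows only polynomially many candidate profiles: $s$ is a multiple of $\lambda$ up to $\lambda|\Theta|$, and $\Phi$ and $u$ have polynomially bounded numerators. Let $\Pi$ contain $\mathbf g(p)$ for each candidate $p$. Then $X$ contains the optimum $\mathbf x_{\mathbf g}$.

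(ii) Let the integer $\Gamma$ bound both prices on $[1/K,K]^3$. Let $\Pi$ be a grid of spacing $\theta\le1$ in $[0,\Gamma+1]^2$, and obtain $\boldsymbol\pi$ by rounding $\mathbf g$ up. By (6), $H_\alpha(\mathbf x_{\boldsymbol\pi})\ge-2K\theta$. In other words, raising the utility of $\mathbf x_{\boldsymbol\pi}$ by $2K\theta$ would make its value at least $\alpha$. Since $F$ is Lipschitz on $[1/K,3K]^3$, we get $f(\mathbf x_{\boldsymbol\pi})\ge\alpha-O(\theta)$.

(iii) Let $\mathbf x\succeq\mathbf x^*$. On the segment from $\mathbf y(\mathbf x^*)$ to $\mathbf y(\mathbf x)$,

$$1/K\le u(\bot)\le-\varphi_\alpha(\mathbf y(\bot))\le-\varphi_\alpha\le u(\mathbf x^*)\le K.$$

So the Hessians in $\mathcal E(\mathbf x)$ are curvature matrices at points of $[1/K,K]^3$. By compactness, $\mathcal E(\mathbf x)\ge c\,\delta_1^2$ for a rational constant $c\in(0,1]$ that depends only on $F$ and $K$.

Moreover, $\delta_1$ is a non-negative integer multiple of $\lambda$, and $\lambda=s(\bot)/|\Theta|\ge1/(K|\Theta|)$. Obtain $\pi_1$ by rounding $g_1$ up to a multiple of $c/(K|\Theta|)$. For $\boldsymbol\pi=(\pi_1,g_2)$, inequality (6) gives

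$$H_\alpha(\mathbf x_{\boldsymbol\pi})\ge c\,\delta_1^2-c\lambda\,\delta_1\ge0.$$

Hence $\mathbf x_{(\pi_1,g_2)}$ is optimal. There are only $O(|\Theta|)$ candidates for $\pi_1$, and we try them all.

The values of $\Lambda_{(\pi_1,g_2)}$ have polynomial bit length. So for some polynomially bounded $b$, if $0\le t-g_2\le2^{-b}$, every maximizer at $(\pi_1,t)$ is also a maximizer at $(\pi_1,g_2)$. With Proposition 1(ii), this gives $\mathbf x_{(\pi_1,t)}=\mathbf x_{(\pi_1,g_2)}$.

It therefore suffices to let $t$ range over the multiples of $2^{-b}$ in $[0,\Gamma]$. By Proposition 1(ii), $\mathbf x_{(\pi_1,t)}$ is monotone in $t$, so it changes at most $|\bot|$ times. Binary search locates each change in polynomial time. □

For the objective of Example 1, bounded instances are thus easy when the database is listed. They become NP-hard, for a suitable bound, once duplicate records are stored with counts.

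### 4.4 Strictness Is Needed

**PROPOSITION 2.** *The aggregator $F=u+s+1/(1+s+\Phi)$ has type II, and* MAX($F$) *is NP-hard for $3$-bounded standard input.*

PROOF. Here $M=2(1+s+\Phi)^{-3}\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, so $F$ has type II. For $p=(1,2,2)$ and $\mu=64$, the function (5) has the form

$$Q=W^2+\sum_{i<j}c_{ij}x_ix_j+L$$

on $k$ variables, where $W=V_1-V_2$ and $c_{ij}\ge0$. The $c_{ij}$ are too large to serve as multiplicities, so we move them into the utility.

Add an attribute $z_{ij}$ for each pair $i<j$, and put

$$L'=L+\sum c_{ij}z_{ij},\qquad N=\sum x_i+2\sum z_{ij},\qquad \nu=\sum z_{ij}(2-x_i-x_j).$$

Then $0\le\nu\le N\le k^2$. Also $\nu=0$ exactly when $z_{ij}\le x_ix_j$ for all pairs. So the maximum of $W^2+L'$ subject to $\nu=0$ equals $\max Q$.

Take $\lambda=k^{-2}$ and the database with count function $k^2+\sum x_i+\sum z_{ij}(x_i+x_j)$. It has $2k^2$ records. With $\tau=1/(N_0B^3)$, define $\Phi$ and $u$ so that the profile is

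$$s=1+\lambda(N-\nu),\qquad \Phi=2-\lambda N+\tau W,\qquad u=2-\lambda N+\frac{\tau W}{16}+\frac{\tau^2L'}{64}.$$

We have $\tau B\le\lambda/N_0$. So for large $N_0$, both $\Phi$ and $u$ are non-increasing and the instance is $3$-bounded. If $\nu\ge1$, then $\lambda\le\lambda\nu\le1$ and

$$f=3-\lambda\nu+\frac1{4-\lambda\nu}+O(\tau B)\le\frac{13}4-\frac\lambda2.$$

If $\nu=0$, expanding $1/(4+\tau W)$ gives

$$f=\frac{13}4+\frac{\tau^2}{64}\big(W^2+L'+O(\tau B^3)\big).$$

Since $\max Q$ is a non-zero integer, $\max f>13/4$ exactly when $\max Q>0$. □

## 5. CONSEQUENCES FOR THE LAGRANGIAN MODEL

For objectives that depend only on risk and utility, the encoding makes no difference. Write $z=s/\Phi=\lambda/r$.

**COROLLARY 1.** *Let $F=G(z,u)$ be an aggregator, and put*

$$J=G_{zz}G_u^2-2G_{zu}G_zG_u+G_{uu}G_z^2.$$

*If $J<0$ at some point, then* MAX($F$) *is NP-hard even for unary input. Otherwise it is solvable in polynomial time for all four kinds of input, and each of its optima maximizes $\lambda'/r+u$ for some $\lambda'>0$.*

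PROOF. We have $\varphi_\alpha=\psi(z)$, where $G(z,-\psi(z))=\alpha$. Differentiation gives $\psi'>0$ and $\psi''=J/G_u^3$, and therefore

$$M=\frac{\psi''}{\Phi^2}\begin{pmatrix}1&z\\z&z^2\end{pmatrix}+\frac{\psi'}{\Phi^2}\begin{pmatrix}0&1\\1&2z\end{pmatrix}.$$

If $J<0$ somewhere, then $M_{11}<0$ there and Theorem 1 applies. Otherwise $F$ has type I and Theorem 3 applies.

In the second case, let $\mathbf x^*$ be an optimum, and take $\alpha=f(\mathbf x^*)$ and $z^*=z(\mathbf x^*)$. By Lemma 3, $\psi$ is defined on $[z(\mathbf a),z(\bot)]$, and it is convex there. Hence for every $\mathbf x$,

$$0\ge H_\alpha(\mathbf x)\ge u(\mathbf x)-u(\mathbf x^*)+\psi'(z^*)\,(z(\mathbf x)-z^*).$$

So $\lambda'=\lambda\psi'(z^*)$ has the required property. □

Objective (1) has $J=\kappa(\kappa-1)u^{\kappa-2}\ge0$. In contrast, the weighted difference $u-r/\lambda$ and the ratio $\lambda u^\kappa/r$ have $J<0$, so both are NP-hard. The next example shows that every objective of type I or II can miss an attractive generalization.

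**EXAMPLE 2.** Take $k\ge2$ attributes as in Section 3.1, with $\lambda=1$, $\Phi\equiv1$ and $u=k+1-|\mathbf x|$. Let $\Theta$ consist of $\mathbf a$, of $n$ copies of the $\{1\}$-record, and of $kn$ copies of the $[k]$-record. Suppressing the first attribute divides the risk by $n+1$ and costs only a $1/(k+1)$ fraction of the utility.

Compare values of $\Lambda_{\boldsymbol\pi}$ with its value at $\mathbf a$. Any $\mathbf x\notin\{\mathbf a,\bot\}$ gains at most $\pi_1n-1$, whereas $\bot$ gains $(k+1)(\pi_1n-1)+1$. So $\mathbf x$ is strictly worse than either $\mathbf a$ or $\bot$. By Lemma 4, every aggregator of type I or II either releases the record unchanged or suppresses all of it.

## 6. RELATED WORK

The risk and utility model comes from ARUBA [6]. The closest results are Theorems 1 and 2 of [5], which treat the threshold problem and objective (1). We reuse their encoding of graph edges as records, their proof that support is supermodular, and their binary search. Their threshold objective is not an aggregator, so their hardness theorem and ours cover different problems. In an information-theoretic model of the same tradeoff, Bruno and Vaccaro [2] recently proved that the privacy funnel is NP-hard. We know of no earlier classification of objectives for generalization.

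Composition rules for supermodular functions and the monotonicity of their maximizers are developed by Topkis [15]. The optimality test in Proposition 1(i) appears in Fujishige [7]. Cohen et al. [4] showed that submodular cost functions form a maximal tractable class of soft constraints. Their reductions may apply an offending cost function to many different tuples of variables. Here the aggregator is applied only once, to three global quantities, which is why Lemma 2 uses many scales.

Guessing a linearization is an established method for low-rank quasiconcave minimization and related problems [9, 11, 13]. Lemma 4 needs convexity only along non-negative directions, and supermodularity supplies the rest. The concave counterpart of this directional condition is known as up-concavity in submodular maximization [16].

Low-rank non-convex objectives over general polytopes were shown NP-hard by Pardalos and Vavasis [14] and by Matsui [12]. Their reductions also use geometrically growing weights. We cannot choose the feasible region, and must work with whichever objective is given. Finally, parametric minimum cut can have exponentially many solutions [3], even with two monotone parameters [1]. Such results rule out listing all optimal solutions as the prices vary. Theorem 2 applies to arbitrary algorithms.

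## 7. CONCLUSION AND FUTURE DIRECTIONS

Unless P=NP, an aggregator is tractable for compressed input exactly when its curvature matrix is entrywise non-negative everywhere. For oracle input the same boundary holds unconditionally. For unary input, again unless P=NP, the boundary is copositivity. Among aggregators of risk and utility alone the two boundaries coincide, and every optimum of a tractable one is already an optimum of (1) with $\kappa=1$ and a suitable multiplier.

Two questions remain. The first is to finish the classification of type II for standard input, where Theorem 4(iii) and Proposition 2 show that both outcomes occur on bounded instances. The second is to determine how well objectives of type III can be approximated, since Theorem 1 excludes only an inverse polynomial error.

## 8. REFERENCES

[1] M. Allman, V. Lo, and S. T. McCormick. Complexity of source-sink monotone 2-parameter min cut. *Operations Research Letters*, 50, 2022.

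[2] R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

[3] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26:64–75, 1983.

[4] D. A. Cohen, M. C. Cooper, P. G. Jeavons, and A. A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence*, 170(11):983–1016, 2006.

[5] M. R. Fouad, K. Elbassioni, and E. Bertino. Towards a differentially private data anonymization. CERIAS Tech Report 2012-1, Purdue University, 2012.

[6] M. R. Fouad, G. Lebanon, and E. Bertino. ARUBA: A risk-utility-based algorithm for data disclosure. In *Secure Data Management*, pages 32–49, 2008.

[7] S. Fujishige. *Submodular Functions and Optimization*. Elsevier, second edition, 2005.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

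[9] V. Goyal and R. Ravi. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Operations Research Letters*, 41(2):191–196, 2013.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, second edition, 1993.

[11] J. A. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. In *FOCS*, 2007.

[12] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9:113–119, 1996.

[13] S. Mittal and A. S. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming*, 141:103–120, 2013.

[14] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22, 1991.

[15] D. M. Topkis. *Supermodularity and Complementarity*. Princeton University Press, 1998.

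[16] B. Wilder. Risk-sensitive submodular optimization. In *AAAI*, 2018.
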